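# A Short Proof of the Multiplier Estimates for the Value Function of a Lipschitz Program

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note concerns finite-dimensional parametric programs with locally Lipschitz objective and inequality constraints, smooth equality constraints and a compact convex constraint set. The multiplier estimates of Shi and Ma for the directional derivatives and subgradients of the optimal value are derived from one minimization of a squared residual. No multiplier rule, implicit function theorem or proximal normal formula is used. The estimates that assume a strict inequality on the singular multipliers are proved as stated. The others are false as printed. They are proved under a constraint qualification that the original proof uses tacitly and that cannot be weakened in terms of first-order data. The original rank and interiority assumptions are not needed.

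## Section 1 Introduction

For a parameter $t\in R^m$, consider the program

$$(P_t)\qquad \min f(x)\quad\text{s.t.}\quad x\in C,\quad g_i(x,t)\le 0\ \ (1\le i\le p),\quad h_j(x,t)=0\ \ (p<j\le q).$$

The functions $f$ and $g_i$ are locally Lipschitz, the $h_j$ are continuously differentiable, and $C\subset R^n$ is compact and convex.

**Remark.** Compactness of $C$ is a convenience. Closed convex sets are treated after Theorem 4.3.

Write $S(t)$ for the feasible set of $(P_t)$, and put

$$V(t)=\inf\{f(x)\mid x\in S(t)\},\qquad M(t)=\{x\in S(t)\mid f(x)=V(t)\}.$$

We fix $t_0$ with $V(t_0)$ finite and estimate the first-order behaviour of $V$ at $t_0$ by multipliers.

Gauvin and Dubeau [2] obtained such estimates for smooth programs. Auslender [3], Gollan [4] and Rockafellar [5] treated nonsmooth programs. Shi and Ma [1] adapted Gollan's method to $(P_t)$. They combine Clarke's multiplier rule, a dual description of the multiplier cone, a separation lemma from [4], and an implicit function construction of feasible arcs. The other standard route, found in various forms in Rockafellar [5], Clarke [6, §6.5] and Rockafellar and Wets [7], attaches multipliers to proximal or regular subgradients of $V$ and passes to the limit. It then needs a representation of Clarke's generalized gradient by limiting subgradients, or the equivalent tangent–normal polarity theorem. Arutyunov and Izmailov [8] developed directional stability for general constraint systems. Bai and Ye [9, 10] and Mao and Ye [11] give finer directional estimates, which are not reproved here.

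The main results of [1] are its Theorems 4.1–4.3, and we keep that numbering. They cannot all be proved as printed, because Example 4.1 refutes some of them. We prove the following.

- Theorem 4.1(1), and Theorem 4.3(1) with its strict hypothesis, hold with no additional assumption.
- All the remaining assertions hold under the qualification (Q) of Section 4. This covers every case in which the relevant step of the proof in [1] is valid. Proposition 4.1 shows that no weaker first-order condition will do.
- No part requires $\nabla_x h$ to have full rank or the solutions to lie in the interior of $C$.

Estimates of this kind under a qualification are classical (see especially [5]), and the contribution here is the proof. Everything follows from Theorem 3.1, which turns a lower bound on difference quotients of $V$ directly into a multiplier. Two known ideas enter. Normalizing the residual of a quadratic penalty, with a quadratic term that isolates one solution, goes back to McShane [12]; see also Bertsekas and Ozdaglar [13]. Minimizing a tilted function over the convex hull of a point and a set is the idea of the mean value inequality of Clarke and Ledyaev [14]; see [15, Chapter 3], which also treats the solvability of equations. Applied together to the objective and the constraints, these ideas replace both routes above. The only outside tools are elementary properties of generalized gradients, separation of a point from a closed convex set, and the bilinear minimax theorem.

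## Section 2 Stability

The function $V$ need not be continuous, as is seen by minimizing $x$ on $[-1,1]$ subject to $tx=0$. The following property is all that we need.

**Lemma 2.1** If $t_k\to t_0$ and $V(t_k)\to V(t_0)$, then along a subsequence there are $x_k\in M(t_k)$ converging to a point of $M(t_0)$.

**Proof** For large $k$ the set $S(t_k)$ is nonempty and compact, so there is $x_k\in M(t_k)$. A subsequence converges to some $\bar x\in C$. By continuity, $\bar x\in S(t_0)$ and $f(\bar x)=\lim V(t_k)=V(t_0)$. ∎

## Section 3 Optimality condition

For a locally Lipschitz function $\varphi$, let $\varphi^0(z;v)$ and $\partial\varphi(z)$ be Clarke's directional derivative and generalized gradient. We use these facts from [6, §§2.1–2.3].

- The set $\partial\varphi(z)$ is nonempty, compact and convex, with support function $\varphi^0(z;\cdot)$. For convex $\varphi$ it is the usual subdifferential.
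- The map $\partial\varphi$ has closed graph and is bounded on bounded sets.
- For real $a$ and $\theta\in C^1$, one has $\partial(a\varphi+\theta)=a\,\partial\varphi+\nabla\theta$.

For $\lambda=(\lambda_0,\dots,\lambda_q)$, define a subset of $R^n\times R^m$ by

$$\Gamma(\lambda,x,t)=\lambda_0\big(\partial f(x)\times\{0\}\big)+\sum_{i=1}^p\lambda_i\,\partial g_i(x,t)+\sum_{j=p+1}^q\lambda_j\nabla h_j(x,t).$$

The map $\Gamma$ has closed graph, is bounded on bounded sets, and is positively homogeneous in $\lambda$.

For $\bar x\in M(t_0)$, let $\Lambda(\bar x)$ be the set of pairs $(\lambda,y)\in R^{q+1}\times R^m$ such that

$$\lambda_0,\dots,\lambda_p\ge0,\qquad \lambda_i\,g_i(\bar x,t_0)=0\quad(1\le i\le p),\tag{1}$$

and, for some $\xi\in R^n$,

$$(\xi,y)\in\Gamma(\lambda,\bar x,t_0),\qquad \langle\xi,x-\bar x\rangle\ge0\quad\text{for all }x\in C.\tag{2}$$

This is the multiplier set of [1], where $y$ is written $(\lambda_{q+1},\dots,\lambda_{q+m})$. It is a closed convex cone, and on it $|y|\le L|\lambda|$ for some constant $L$.

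We first record Fermat's rule in the form needed.

**Lemma 3.1** Let $F=(F_0,\dots,F_N)$ be locally Lipschitz and let $\psi$ be $C^1$. Suppose $z$ minimizes $\psi\circ F$ on a compact convex set $K$, and put $a=\nabla\psi(F(z))$. Then some $\zeta\in\sum_i a_i\,\partial F_i(z)$ satisfies $\langle\zeta,z'-z\rangle\ge0$ for all $z'\in K$.

**Proof** The compact convex set $A=\sum_i a_i\,\partial F_i(z)$ has support function $\sum_i(a_iF_i)^0(z;\cdot)$. For $v\in K-z$ and $\eta\downarrow0$,

$$0\le\psi(F(z+\eta v))-\psi(F(z))=\sum_i a_i\,[F_i(z+\eta v)-F_i(z)]+o(\eta).$$

Dividing by $\eta$ gives $\max_{\zeta\in A}\langle\zeta,v\rangle\ge0$. By the minimax theorem for a bilinear function on two compact convex sets,

$$\max_{\zeta\in A}\ \min_{v\in K-z}\langle\zeta,v\rangle=\min_{v\in K-z}\ \max_{\zeta\in A}\langle\zeta,v\rangle\ge0.\qquad ∎$$

**Theorem 3.1** Let $\bar x\in M(t_0)$ and $s\in R$, and let $D\subset R^m$ be nonempty, compact and convex. Suppose that $\tau_k\downarrow0$, $t_k\to t_0$, $x_k\in S(t_k)$, $x_k\to\bar x$, and

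$$V(t_k+\tau_kd)>f(x_k)+\tau_ks\qquad\text{for all }k\text{ and all }d\in D.\tag{3}$$

Then there is $(\lambda,y)\in\Lambda(\bar x)$ with $\lambda\ne0$ and

$$\langle y,d\rangle\ge\lambda_0s\qquad\text{for all }d\in D.\tag{4}$$

**Proof** Fix $k$. On the compact convex set

$$K=\{(x,t,\sigma)\mid x\in C,\ \ 0\le\sigma\le\tau_k,\ \ t\in t_k+\sigma D\},$$

define the residual $r=(r_0,\dots,r_q)$ by

$$r_0=\big(f(x)+|x-x_k|^2-f(x_k)-\sigma s\big)^+,\qquad r_i=g_i(x,t)^+,\qquad r_j=h_j(x,t),$$

where $u^+=\max\{u,0\}$. By (3), $r$ does not vanish on the compact face $\sigma=\tau_k$ of $K$. So we can choose $c\in(0,1]$ such that

$$\Phi=\tfrac12|r|^2-c\sigma$$

is positive on that face. Let $(\hat x_k,\hat t_k,\hat\sigma_k)$ minimize $\Phi$ on $K$, and let $r^k$ be the residual there. Since $\Phi(x_k,t_k,0)=0$, the minimum is at most $0$. Hence

$$\hat\sigma_k<\tau_k,\qquad \tfrac12|r^k|^2\le\tau_k.\tag{5}$$

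The function $\frac12(u^+)^2$ is $C^1$ with derivative $u^+$. Thus Lemma 3.1 applies to $\Phi$ with $a=(r^k,-c)$, and it yields a vector

$$\zeta=\big(\xi^k+2r_0^k(\hat x_k-x_k),\ \ y^k,\ \ -r_0^ks-c\big),\qquad(\xi^k,y^k)\in\Gamma(r^k,\hat x_k,\hat t_k).$$

Put $\eta=\tau_k-\hat\sigma_k>0$. For $x\in C$ and $d\in D$, the points $(x,\hat t_k,\hat\sigma_k)$ and $(\hat x_k,\hat t_k+\eta d,\tau_k)$ lie in $K$, the second because $D$ is convex. Testing $\zeta$ at these points gives

$$\langle\xi^k+2r_0^k(\hat x_k-x_k),\,x-\hat x_k\rangle\ge0,\qquad\langle y^k,d\rangle\ge r_0^ks+c.\tag{6}$$

If $r^k$ were $0$, then $y^k=0$ and (6) would give $0\ge c$. So $r^k\ne0$.

Now let $k\to\infty$. Then $\hat t_k\to t_0$ and $\hat\sigma_k\to0$, and $r^k\to0$ by (5). Along a subsequence,

$$\hat x_k\to\hat x\in C,\qquad (r^k,\xi^k,y^k)/|r^k|\to(\lambda,\xi,y),\qquad|\lambda|=1.$$

Since $r^k\to0$, we have $\hat x\in S(t_0)$ and $f(\hat x)+|\hat x-\bar x|^2\le f(\bar x)$. Optimality of $\bar x$ forces $\hat x=\bar x$.

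Condition (1) holds because $r^k_0,\dots,r^k_p\ge0$, and because $r_i^k=0$ for large $k$ whenever $g_i(\bar x,t_0)<0$. Finally, divide (6) by $|r^k|$, discard the positive term $c/|r^k|$, and pass to the limit. Since $\Gamma$ has closed graph, we obtain (2) and (4). ∎

**Remark.** The choice $D=\{0\}$, $s=-1$, $t_k=t_0$, $x_k=\bar x$ shows that $\Lambda(\bar x)\neq\{0\}$. The Fritz John rule is thus a special case of the theorem.

## Section 4 Differential stability

For $x\in M(t_0)$ and $\alpha\in\{0,1\}$, put

$$Y_\alpha(x)=\{y\mid(\lambda,y)\in\Lambda(x)\text{ for some }\lambda\text{ with }\lambda_0=\alpha\},$$

$$\beta(d,x)=\sup\{\langle y,d\rangle\mid y\in Y_1(x)\},$$

with $\sup\emptyset=-\infty$. Since $\Lambda(x)$ is a convex cone, $Y_0(x)$ is a cone containing $0$, the set $Y_1(x)$ is convex, and $Y_1(x)+Y_0(x)=Y_1(x)$.

In the notation of [1], $\langle y,d\rangle$ is $\lambda T$ and $\beta(d,x)$ is $S(T,x)$. The sets $Y_0,Y_1$ are the projections of its $\Lambda_0,\Lambda_1$ onto the parameter space, which is where the subgradients of $V$ lie.

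Write $\Delta(t,\tau,d)=[V(t+\tau d)-V(t)]/\tau$. The upper Dini, lower Hadamard and generalized directional derivatives are

$$V^+(t_0;d)=\limsup_{\tau\downarrow0}\Delta(t_0,\tau,d),\qquad dV(t_0;d)=\liminf_{\tau\downarrow0,\ d'\to d}\Delta(t_0,\tau,d'),$$

$$V^\uparrow(t_0;d)=\sup_{\varepsilon>0}\ \limsup_{\substack{\tau\downarrow0,\ t\to t_0\\V(t)\to V(t_0)}}\ \inf_{|d'-d|\le\varepsilon}\Delta(t,\tau,d').$$

The lower subdifferential and the generalized gradient are

$$\hat\partial V(t_0)=\{\zeta\mid\langle\zeta,\cdot\rangle\le dV(t_0;\cdot)\},\qquad\partial V(t_0)=\{\zeta\mid\langle\zeta,\cdot\rangle\le V^\uparrow(t_0;\cdot)\}.$$

We use two conditions at a point $x\in M(t_0)$.

- $(\mathrm G_d)$: Every $(\lambda,y)\in\Lambda(x)$ with $\lambda_0=0$ and $\lambda\ne0$ has $\langle y,d\rangle<0$.
- $(\mathrm Q)$: Every $(\lambda,y)\in\Lambda(x)$ with $\lambda_0=0$ and $\lambda\ne0$ has $y\ne0$.

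Condition $(\mathrm G_d)$ is Gollan's. It is the strict hypothesis of [1], read for nonzero multipliers as in [1, Lemma 4.1(i)]. It implies (Q), and it implies $\langle y,d\rangle\le0$ on $Y_0(x)$.

**Remark.** The proofs in [1] rely, in their systems (5) and (6), on a vector $v\in R^{n+m}$ with $g_i^0(x,t_0;v)<0$ for all active $i$ and $\langle\nabla h_j(x,t_0),v\rangle=0$ for all $j$. The hypotheses of [1] do not guarantee such a vector. When it exists, those hypotheses ($x\in\operatorname{int}C$ and $\nabla_xh$ of full rank) imply (Q).

To see this, let $(\lambda,0)\in\Lambda(x)$ with $\lambda_0=0$. Interiority gives $\xi=0$ in (2). Pairing with $v$ gives $0\le\sum_i\lambda_ig_i^0(x,t_0;v)$, so $\lambda_1=\dots=\lambda_p=0$. Full rank then gives $\lambda=0$.

Condition (Q) is also automatic when the parameter includes a separate additive perturbation of each constraint, since $\lambda_1,\dots,\lambda_q$ are then coordinates of $y$.

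**Lemma 4.1** Let $x\in M(t_0)$. If $(\mathrm G_d)$ holds at $x$, then $\beta(d,x)<+\infty$. If (Q) holds at $x$, then $Y_1(x)$ is closed.

**Proof** Take $(\lambda^k,y^k)\in\Lambda(x)$ with $\lambda^k_0=1$. If $(\lambda^k)$ is unbounded, then along a subsequence $|\lambda^k|\to\infty$ and $(\lambda^k,y^k)/|\lambda^k|\to(\lambda,y)\in\Lambda(x)$, where $\lambda_0=0$ and $|\lambda|=1$.

Suppose $\langle y^k,d\rangle\to+\infty$. Then $(\lambda^k)$ is unbounded, since $|y^k|\le L|\lambda^k|$, and $\langle y,d\rangle\ge0$. This contradicts $(\mathrm G_d)$.

Suppose instead that $(y^k)$ converges. An unbounded $(\lambda^k)$ would give $y=0$, contradicting (Q). So $(\lambda^k)$ is bounded, and $\lim y^k\in Y_1(x)$ because $\Lambda(x)$ is closed. ∎

The derivatives $dV$ and $V^\uparrow$ can be handled together.

**Lemma 4.2** Consider either of the cases

- (a) $\delta=dV(t_0;\cdot)$, and $X$ consists of one point of $M(t_0)$;
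- (b) $\delta=V^\uparrow(t_0;\cdot)$, and $X=M(t_0)$.

Assume (Q) at each point of $X$, and write $Y_\alpha(X)=\bigcup_{x\in X}Y_\alpha(x)$.

(1) If $\langle y,d\rangle\le0$ on $Y_0(X)$, then $\delta(d)\le\sup_{x\in X}\beta(d,x)$.

(2) If $\langle\zeta,\cdot\rangle\le\delta$, then $\zeta\in B=\overline{\operatorname{co}}\,\big(Y_1(X)+Y_0(X)\big)$. When $X=\{\bar x\}$, we have $B=Y_1(\bar x)$.

**Proof** (1) Let $s<\delta(d)$ be real. Then (3) holds for some $\bar x\in X$, with $D$ a closed ball of some radius $\varepsilon>0$ about $d$. In case (a), take $t_k=t_0$, $x_k=\bar x$, and $\tau_k$ small. In case (b), the definition of $V^\uparrow$ supplies $\varepsilon$, $\tau_k$ and $t_k$ with $V(t_k)\to V(t_0)$, and Lemma 2.1 supplies $x_k$ and $\bar x$.

Theorem 3.1 now gives $(\lambda,y)\in\Lambda(\bar x)$ with $\lambda\ne0$ and

$$\langle y,d\rangle-\varepsilon|y|\ge\lambda_0s.$$

If $\lambda_0=0$, then $\varepsilon|y|\le\langle y,d\rangle\le0$, contradicting (Q). So $y/\lambda_0\in Y_1(\bar x)$, and $\beta(d,\bar x)\ge s$.

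(2) Since $\delta(0)\ge0$, part (1) with $d=0$ shows that $Y_1(X)\ne\emptyset$. If $\zeta\notin B$, separation gives $d$ with $\sup_{b\in B}\langle b,d\rangle<\langle\zeta,d\rangle$. As $Y_0(X)$ is a cone containing $0$, it follows that $\langle y,d\rangle\le0$ on $Y_0(X)$ and that $Y_1(X)\subset B$. Part (1) then gives $\delta(d)<\langle\zeta,d\rangle$, a contradiction.

Finally, $Y_1(\bar x)+Y_0(\bar x)=Y_1(\bar x)$, and this set is convex and, by Lemma 4.1, closed. ∎

**Theorem 4.1** Let $\bar x\in M(t_0)$ and $d\in R^m$.

(1) If $(\mathrm G_d)$ holds at $\bar x$, then $V^+(t_0;d)\le\beta(d,\bar x)<+\infty$.

(2) Suppose (Q) holds at $\bar x$. If $Y_1(\bar x)\ne\emptyset$, or if $\langle y,d\rangle\le0$ on $Y_0(\bar x)$, then $dV(t_0;d)\le\beta(d,\bar x)$.

(3) If (Q) holds at $\bar x$, then $\hat\partial V(t_0)\subset Y_1(\bar x)$.

**Proof** (1) For real $s<V^+(t_0;d)$, condition (3) holds with $D=\{d\}$, $t_k=t_0$, $x_k=\bar x$ and suitable $\tau_k$. Theorem 3.1 gives a nonzero multiplier with $\langle y,d\rangle\ge\lambda_0s$, and $(\mathrm G_d)$ excludes $\lambda_0=0$. Hence $\beta(d,\bar x)\ge s$. Lemma 4.1 gives $\beta(d,\bar x)<+\infty$.

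(2) If $\langle y,d\rangle\le0$ on $Y_0(\bar x)$, apply Lemma 4.2(1). Otherwise $Y_1(\bar x)\neq\emptyset$, and $Y_1(\bar x)+Y_0(\bar x)=Y_1(\bar x)$ gives $\beta(d,\bar x)=+\infty$.

(3) This is Lemma 4.2(2) in case (a). ∎

Letting $\bar x$ vary gives the next statement.

**Theorem 4.2** Let $M_Q$ be the set of points of $M(t_0)$ at which (Q) holds. Let $M_Q(d)$ consist of those $x\in M_Q$ for which $Y_1(x)\ne\emptyset$ or $\langle y,d\rangle\le0$ on $Y_0(x)$. Then

$$dV(t_0;d)\le\inf_{x\in M_Q(d)}\beta(d,x),\qquad\hat\partial V(t_0)\subset\bigcap_{x\in M_Q}Y_1(x).\qquad ∎$$

**Theorem 4.3** Suppose (Q) holds at every point of $M(t_0)$.

(1) If $\langle y,d\rangle\le0$ for all $y\in Y_0(x)$ and all $x\in M(t_0)$, then

$$V^\uparrow(t_0;d)\le\sup_{x\in M(t_0)}\beta(d,x).$$

In particular, this bound holds under the sole assumption that $(\mathrm G_d)$ holds at every point of $M(t_0)$.

(2) $\displaystyle\partial V(t_0)\subset\overline{\operatorname{co}}\,\Big(\bigcup_{x\in M(t_0)}Y_1(x)+\bigcup_{x\in M(t_0)}Y_0(x)\Big)$.

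(3) If $M(t_0)=\{\bar x\}$, then $\partial V(t_0)\subset Y_1(\bar x)$.

**Proof** This is Lemma 4.2 in case (b). ∎

**Remark.** Suppose $C$ is only closed and convex. Intersecting $C$ with the closed unit ball about $\bar x\in M(t_0)$ preserves $V(t_0)$ and $\Lambda(\bar x)$, and can only increase $V$. So Theorem 3.1 remains true, and with it Theorems 4.1 and 4.2. Theorem 4.3 remains true if the conclusion of Lemma 2.1 is assumed, which is a form of the tameness condition in [1, 5].

It remains to show that (Q) cannot be omitted.

**Example 4.1** Take $t_0=0$ and

$$\min|x|\quad\text{s.t.}\quad x\in[-1,1],\quad(x-t)^2\le0.$$

Then $V(t)=|t|$ near $0$, and $M(0)=\{0\}\subset\operatorname{int}C$. The rank condition of [1] is vacuous, since there are no equalities. The constraint has zero gradient at $(0,0)$, so $Y_1(0)=Y_0(0)=\{0\}$ and $\beta(1,0)=0$. However,

$$dV(0;1)=V^\uparrow(0;1)=1,\qquad\hat\partial V(0)=\partial V(0)=[-1,1].$$

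Thus Theorems 4.1(2), 4.1(3), 4.2, 4.3(2) and 4.3(3) of [1] fail as printed. So does its Theorem 4.3(1) under the non-strict hypothesis used in its proof.

The same failure can be produced wherever (Q) is violated.

**Proposition 4.1** Suppose (Q) fails at $\bar x\in M(t_0)$, and put $\bar z=(\bar x,t_0)$. There are locally Lipschitz $\tilde g_i$ and smooth $\tilde h_j$, with the same values and generalized gradients at $\bar z$ as $g_i$ and $h_j$, such that the program with these constraints has $M(t_0)=\{\bar x\}$, the same $\Lambda(\bar x)$, and

$$dV(t_0;d)=V^\uparrow(t_0;d)=+\infty\quad(d\ne0),\qquad\hat\partial V(t_0)=\partial V(t_0)=R^m.$$

For this program, the bounds on $dV$ and $V^\uparrow$ fail for every $d\ne0$ with $\beta(d,\bar x)<+\infty$. The subgradient inclusions fail unless $Y_1(\bar x)=R^m$.

**Proof** Take $(\lambda,0)\in\Lambda(\bar x)$ with $\lambda_0=0$ and $\lambda\ne0$, and take $\xi$ as in (2). For $z=(x,t)$ and $w=z-\bar z$, put

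$$\tilde g_i(z)=g_i(\bar z)+g_i^0(\bar z;w)+|w|^2,\qquad\tilde h_j(z)=\langle\nabla h_j(\bar z),w\rangle+\operatorname{sgn}(\lambda_j)\,|w|^2.$$

The values and generalized gradients at $\bar z$ are unchanged, since $\tilde g_i$ is convex and $g_i^0(\bar z;\cdot)$ is the support function of $\partial g_i(\bar z)$. If $x\in C$ and $z$ satisfies the new constraints, then (1) and (2) give

$$0\ge\sum_i\lambda_i\tilde g_i(z)+\sum_j\lambda_j\tilde h_j(z)\ge\langle\xi,x-\bar x\rangle+|w|^2\sum_{l=1}^q|\lambda_l|\ge|w|^2\sum_{l=1}^q|\lambda_l|.$$

Hence $z=\bar z$. The new value function equals $f(\bar x)$ at $t_0$ and $+\infty$ elsewhere, and the assertions follow from the definitions. ∎

This proposition concerns only conditions on the values and generalized gradients at $\bar z$. Hypotheses of another kind, such as the metric subregularity used in [9], are not excluded.
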